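# THE SHAPE OF THE STEADY-STATE ERROR IN ADAPTIVE FILTERING WITH CONVEX CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how far a convex constraint can reduce the error of the projected LMS algorithm with a small constant step-size $\mu$, for every compact convex set and in every direction. The data are stationary and mixing, and the gradient noise is nondegenerate. The answer is given by the cap of feasible filters whose cost is within $\mu$ of the optimum. Our main result is a lower bound: if this cap is shrunk by a fixed ratio towards any of its points, the steady-state filter lies within $O(\mu)$ of the resulting copy with probability bounded away from zero. Under further moment, mixing, and support conditions, which standard gaussian models satisfy, the root-mean-square error in each direction has exactly the order of the width of the cap. We also characterize the sets for which the $O(\mu)$ mean-square deviation bound of Combettes and Bondon can be improved.

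## INTRODUCTION

A constraint on an adaptive filter is usually enforced by projecting each LMS update onto a feasibility set $S$. With a constant step-size $\mu$, the filter keeps fluctuating around the constrained optimum. For mixing data, Krieger and Masry [12] bounded its mean-square deviation by $O(\mu)$ when $S$ is a hypercube or a hypersphere. Combettes and Bondon [5] extended this bound to all compact convex sets. The order of their bound is the same for all sets, which leaves open which constraints make the filter more accurate, by how much, and for which of its coefficients.

Answers are known for particular geometries. Linear equality constraints are analyzed in [1]. Limit laws at the square-root scale have been obtained with reflected diffusions [3], with smooth active manifolds [6], and with directionally differentiable mean fields and Markov noise [16]. At a sharp minimum, the deviation is $O(\mu)$ rather than $O(\sqrt\mu)$ [14]. Without constraints, lower bounds appear in [10], while other scalings were predicted in [4] and established for flat minima with power-law growth in [15]. A general convex set has none of these structures. Its boundary may impose a different scale in each direction, and these scales need not be powers of $\mu$. Moreover, since the noise is anisotropic and dependent, there is no explicit Gibbs law to compare with, as there is for projected Langevin algorithms [2].

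In this paper, we show that the steady state is described by the cap $C_\mu$ of feasible filters whose cost is within $\mu$ of the optimum. Under the mixing conditions of [5], and for nondegenerate noise, the filter fills this cap down to a resolution $O(\mu)$, with constants that do not depend on the shape of $S$ (Proposition 3). The total deviation reflects only the longest axis of the cap, whereas this result controls all its axes at once. Under additional conditions, it determines the whole error covariance matrix up to constant factors (Proposition 4). We then describe the attainable rates (Proposition 5) and compute the order of the error of each tap under an $\ell^p$ constraint, $1<p<2$ (Proposition 6). To our knowledge, these are the first matching directional bounds for arbitrary convex sets, even for independent data.

## NOTATIONS AND ASSUMPTIONS

Let $(X_k,Y_k)_{k\in\mathbb Z}$ be strictly stationary and put $\underline X_k=[X_k,\dots,X_{k-N+1}]^t$. The matrix $R=\mathsf E\underline X_0\underline X_0^t$ has eigenvalues $0<\lambda_1\le\dots\le\lambda_N$, and $r=\mathsf EY_0\underline X_0$. The mean and instantaneous costs are
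$$\Theta(w)=\tfrac12w^tRw-w^tr,\qquad \Theta_k(w)=\tfrac12(w^t\underline X_k)^2-Y_kw^t\underline X_k.$$
The set $S\subset\{w:\|w\|\le D\}$ is compact and convex and has at least two points. With $P_S$ the euclidean projection, the algorithm is
$$w_{k+1}=P_S\big(w_k-\mu\nabla\Theta_k(w_k)\big).\tag{1}$$
Let $w^*$ minimize $\Theta$ over $S$, let $g=\nabla\Theta(w^*)$, and put
$$\Delta(w)=\Theta(w)-\Theta(w^*)=g^t(w-w^*)+\tfrac12(w-w^*)^tR(w-w^*).\tag{2}$$
Both terms on the right are nonnegative on $S$.

**Definition 1.** The *cap* of height $t\ge0$ and its *width* along $a\in\mathbb R^N$ are
$$C_t=\{w\in S:\Delta(w)\le t\},\qquad W_t(a)=\max_{u,v\in C_t}a^t(u-v).$$

By convexity,
$$(\forall\tau\ge1)\quad C_{\tau t}-w^*\subset\tau(C_t-w^*).\tag{3}$$

Matrices carry the Frobenius norm and scalar product. The gradient noise is
$$\eta_k(w)=\nabla\Theta_k(w)-\nabla\Theta(w)=Z_k\begin{bmatrix}w\\1\end{bmatrix},\qquad Z_k=\big[\underline X_k\underline X_k^t-R,\ \ r-Y_k\underline X_k\big].$$
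Let $\mathcal F_k$ be generated by $(X_j,Y_j)_{j\le k}$, and write $\mathsf E_k=\mathsf E(\,\cdot\mid\mathcal F_k)$. We denote by $\alpha_i$ and $\rho_i$ the strong mixing and maximal correlation coefficients between $\mathcal F_0$ and $(X_j,Y_j)_{j\ge i}$.

**Assumption 1.** One of the following holds:

(i) $\mathsf E\|Z_0\|^{2+\delta}<+\infty$ and $\sum_i\alpha_i^{\delta/(2+\delta)}<+\infty$ for some $\delta>0$;

(ii) $\mathsf E\|Z_0\|^2<+\infty$ and $\sum_i\rho_i<+\infty$.

**Assumption 2.** The long-run covariance $\Gamma(w)=\sum_{i\in\mathbb Z}\mathsf E\,\eta_0(w)\eta_i(w)^t$ satisfies $\Gamma(w^*)\succeq\gamma I$ for some $\gamma>0$.

Assumption 1 covers both settings of [5] and is in force throughout. Some condition like Assumption 2 is needed for a lower bound, since noiseless data $Y_k=w^{*t}\underline X_k$ leave the filter at rest at $w^*$. The main result uses only these two assumptions. The next two serve for refinements.

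**Assumption 3.** $\mathsf E\|Z_0\|^{4+\delta}<+\infty$ and $\sum_i\alpha_i^{\delta/(16+4\delta)}<+\infty$ for some $\delta>0$.

**Assumption 4.** The law of $\nabla\Theta_0(w^*)$ has support $\mathbb R^N$.

All four hold, for every $S$, in the model
$$Y_k=u^{*t}\underline X_k+V_k,\tag{4}$$
where $(X_k)$ is a white or autoregressive gaussian process and $(V_k)$ is an independent white gaussian noise of variance $\sigma^2>0$. In particular, $\eta_k(w)=(\underline X_k\underline X_k^t-R)(w-u^*)-V_k\underline X_k$ is a sum of two uncorrelated processes, so that $\Gamma(w)\succeq\sigma^2R$.

Unless stated otherwise, positive constants $c,K,\Lambda$ depend only on $N$, $D$, $\gamma$, and the law of the data. They may change from line to line. Fix $\kappa\ge1$ such that $G_k=\kappa(1+\|Z_k\|)$ bounds $\|\nabla\Theta_k(w)\|$ and $\|\eta_k(w)\|$ for $\|w\|\le D$, and put
$$\theta_i=\mathsf E\,G_0\|\mathsf E_0Z_i\|,\qquad H_k=G_k^2+G_k\sum_{i\ge1}\|\mathsf E_kZ_{k+i}\|.$$

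We recall Davydov's inequality [7]: $|\mathrm{cov}(U,V)|\le12\,\alpha^{1-1/p-1/q}\|U\|_{L^p}\|V\|_{L^q}$, where $1/p+1/q<1$ and $\alpha$ is the strong mixing coefficient between $U$ and $V$. Let $i\ge N$, let $V$ be an entry of $Z_i$, and take $U=G_0\,\mathrm{sign}(\mathsf E_0V)$. This gives $\theta_i\le K\alpha_{i-N+1}^{\delta/(2+\delta)}$ in case (i). In case (ii), the same choice gives $\theta_i\le K\rho_{i-N+1}$. Hence
$$\sum_{i\ge1}\theta_i<+\infty,\qquad \mathsf EH_0<+\infty,\tag{5}$$
and the series defining $\Gamma$ converges. Under Assumption 3, Davydov's inequality with $p=4/3$ gives by duality $\|\mathsf E_0Z_i\|_{L^4}\le K\alpha_{i-N+1}^{\delta/(16+4\delta)}$, so that $\mathsf EH_0^2<+\infty$.

Condition (5) is of the type introduced by Dedecker and Rio [8]. The only other consequence of mixing that we use is the ergodicity of every power of the shift.

## STEADY STATE

We construct the steady state by the classical method of backward iteration [9].

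**Proposition 1.** There is $\mu_0\in\,]0,1]$ such that, for $\mu\le\mu_0$, (1) has a solution $(w_k)_{k\in\mathbb Z}$ in $S$ which is jointly stationary with the data and for which $w_k$ is $\mathcal F_{k-1}$-measurable. Every solution $(w_k')_{k\ge0}$ satisfies $\mathsf E\|w_k'-w_k\|^2\to0$.

*Proof.* Write (1) as $w_{k+1}=F_k(w_k)$. Fix $m\ge1$, let $t=\mu\sum_{k=0}^{m-1}\|\underline X_k\|^2$, and let $\lambda$ be the least eigenvalue of $\sum_{k=0}^{m-1}\underline X_k\underline X_k^t$. Let $d_k$ be the difference of two trajectories, scaled so that $\|d_0\|=1$, and put $y_k=(I-\mu\underline X_k\underline X_k^t)d_k$. Since $P_S$ is firmly nonexpansive,
$$\|d_{k+1}\|^2+\|y_k-d_{k+1}\|^2\le\|y_k\|^2.$$

If $t\le1$, then $\|y_k\|^2\le\|d_k\|^2-\mu(\underline X_k^td_k)^2$ for $k<m$. Hence $\|d_k\|\le1$ and $\|d_k-d_0\|\le t+\nu$, where $\nu=\sum_{k=0}^{m-1}\|y_k-d_{k+1}\|$. Summation gives
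$$\|d_m\|^2\le1-\mu\lambda+2t(t+\nu)-\nu^2/m\le1-\mu\lambda+(m+2)t^2.$$
If $t>1$, then $\|d_m\|^2\le e^{2t}$ and $2t\le3t^2-\mu\lambda$. In both cases, the squared Lipschitz constant of $F_{m-1}\circ\dots\circ F_0$ is at most $\exp(-\mu\lambda+(m+2)t^2)$.

By the ergodic theorem, $\mathsf E\lambda>0$ for some $m$. Since $\mathsf Et^2=O(\mu^2)$, the exponent then has negative mean for small $\mu$. By the ergodic theorem applied to blocks, the nested compact sets $F_{-1}\circ\dots\circ F_{-n}(S)$ shrink almost surely to a point $w_0$, whose shifts define $(w_k)$. Finally, $\|w_k'-w_k\|$ is at most the diameter of $F_{k-1}\circ\dots\circ F_1(S)$, which is bounded and tends to zero in probability. □

Henceforth $\mu\le\mu_0$ and $(w_k)$ is the stationary solution. Thus
$$\mathrm{MSD}(\mu)=\mathsf E\|w_0-w^*\|^2$$
is the asymptotic mean-square deviation studied in [5]. Note that $\|w_{k+1}-w_k\|\le\mu G_k$.

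**Lemma 1.** For every Lipschitz map $\Psi:S\to\mathbb R^{N\times(N+1)}$ and every $k\ge0$,
$$|\mathsf E\langle\Psi(w_0),Z_k\rangle|\le\mathsf E\Big[\|\Psi(w_1)-\Psi(w_0)\|\sum_{i>k}\|\mathsf E_0Z_i\|\Big].$$

*Proof.* Write $\Psi(w_0)=\Psi(w_{-n})+\sum_{j=1}^n(\Psi(w_{1-j})-\Psi(w_{-j}))$. The $j$th increment is $\mathcal F_{-j}$-measurable. By conditioning and stationarity, it contributes at most $\mathsf E\|\Psi(w_1)-\Psi(w_0)\|\|\mathsf E_0Z_{k+j}\|$. The first term contributes at most $\theta_{k+n}\sup\|\Psi\|$, which tends to zero. □

For a nonempty closed convex set $Q\subset S$, define
$$p_Q(w)=w-P_Q(w),\qquad d_Q(w)=\|p_Q(w)\|,\qquad\Psi_Q(w)=p_Q(w)\,[w^t,1].$$
The map $p_Q$ is nonexpansive, so $\Psi_Q$ is $K$-Lipschitz on $S$. Moreover, $\langle\Psi_Q(w),Z_k\rangle=p_Q(w)^t\eta_k(w)$.

Since $P_Q(w_k)\in S$, we have $d_Q(w_{k+1})\le\|p_Q(w_k)-\mu\nabla\Theta_k(w_k)\|$. Squaring and using the convexity of $\Theta$, we obtain
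$$d_Q(w_{k+1})^2\le d_Q(w_k)^2-2\mu\big(\Delta(w_k)-\Delta(P_Q(w_k))\big)-2\mu\langle\Psi_Q(w_k),Z_k\rangle+\mu^2G_k^2.\tag{6}$$
This inequality involves no regularity of the boundary of $S$. It yields both the upper and the lower bound.

## UPPER BOUND

**Proposition 2.** We have $\mathsf E\Delta(w_0)\le K\mu$, and the variables $\Delta(w_0)/\mu$, $0<\mu\le\mu_0$, are uniformly integrable. Under Assumption 3, $\mathsf E\Delta(w_0)^2\le K\mu^2$.

*Proof.* Take $k=0$ and $Q=C_t$ in (6). Then $\Delta(w_0)-\Delta(P_Q(w_0))\ge(\Delta(w_0)-t)_+$.

Let $M=\max\{\Delta(w_0),\Delta(w_1)\}$. On $\{M\le t\}$, both $w_0$ and $w_1$ lie in $Q$. On this event, $\Psi_Q(w_0)=\Psi_Q(w_1)=0$ and (6) holds without its last term. Taking expectations and using stationarity and Lemma 1, we get
$$(\forall t\ge0)\quad\mathsf E(\Delta(w_0)-t)_+\le K\mu\,\mathsf E\big[H_01_{\{M>t\}}\big].\tag{7}$$

The case $t=0$ is the first claim. It implies $\mathsf P(M>\tau\mu)\le K/\tau$, so (7) with $t=\tau\mu$ gives uniform integrability. Finally, integration of (7) over $t$ gives
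$$\mathsf E\Delta(w_0)^2\le K\mu\,\mathsf EH_0M\le K\mu\,(\mathsf EH_0^2)^{1/2}\,(2\mathsf E\Delta(w_0)^2)^{1/2},$$
which proves the last claim. □

By (2), this contains the bound $\mathrm{MSD}(\mu)\le K\mu$ of [5] for $\mu\le\mu_0$.

## LOWER BOUND

Proposition 2 and (3) confine the filter, with high probability, to a bounded dilate of $C_\mu$. Our main result states that the filter also reaches every part of $C_\mu$.

**Proposition 3.** Suppose that Assumption 2 holds and let $\varepsilon\in\,]0,1[$. There are constants $c,\Lambda>0$, which depend on $\varepsilon$ but not on the shape of $S$, such that for $\mu\le1/\Lambda$,
$$(\forall u\in C_\mu)\quad\mathsf P\Big(\mathrm{dist}\big(w_0,\ (1-\varepsilon)u+\varepsilon C_\mu\big)\le\Lambda\mu\Big)\ge c.\tag{8}$$

The proof rests on the following growth lemma. Its barrier function is modeled on those used by Hopf and Landis for elliptic equations [13]. Here the barrier is built on the distance to a convex subset of the cap, a distance which $P_S$ cannot increase.

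**Lemma 2.** Suppose that Assumption 2 holds. For every $b\in\,]0,1[$ there is $c\in\,]0,1[$ with the following property. For every $\beta>0$ there is $\Lambda$ such that, if $\mu\le1/\Lambda$, $s\ge\Lambda\mu$, and $Q\subset C_\mu$ is nonempty, closed, and convex, then
$$\mathsf P(d_Q(w_0)\le bs)\ge c\,\mathsf P(d_Q(w_0)\le s)-\beta.\tag{9}$$

*Proof.* Fix a block length $m$. Sums over $k$ run from $0$ to $m-1$. Put $A=\sum_kG_k$ and $T(w)=\sum_k\eta_k(w)$.

*Step 1: averages of the data.* We claim that
$$\epsilon_m=\frac1m\sum_k\sum_{i>k}\theta_i+\mathsf E\Big|\frac1m\sum_kH_k-\mathsf EH_0\Big|+\mathsf E\sup_{\|w\|\le D}\Big\|\frac1m\mathsf E_{-1}T(w)T(w)^t-\Gamma(w)\Big\|$$
tends to zero. For the first two terms, this follows from (5) and the ergodic theorem.

For the third, let $z_k$ be $Z_k$ written as a vector, and define the integrable stationary sequence
$$U_k=z_kz_k^t+\sum_{i\ge1}\big(z_k(\mathsf E_kz_{k+i})^t+(\mathsf E_kz_{k+i})z_k^t\big).$$
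The $L^1$ distance between $\mathsf E_{-1}(\sum_kz_k)(\sum_kz_k)^t$ and $\mathsf E_{-1}\sum_kU_k$ is at most $2\sum_k\sum_{i>k}\theta_i=o(m)$. Moreover, $m^{-1}\sum_kU_k$ converges in $L^1$ to $\mathsf EU_0=\sum_{i\in\mathbb Z}\mathsf Ez_0z_i^t$. The claim follows because $\eta_k(w)$ is a linear image of $z_k$, with coefficients bounded for $\|w\|\le D$.

*Step 2: motion over one block.* Let $h=\mu/s\le1$, $x_k=d_Q(w_k)^2/s^2$, and $v=p_Q(w_0)/s$, so that $\|v\|^2=x_0$. Since $Q\subset C_\mu$, we have $\Delta(P_Q(w_k))-\Delta(w_k)\le\mu$. Summing (6) gives
$$0\le x_m\le x_0+y,\qquad y=-2h\,v^tT(w_0)+h^2B,\tag{10}$$
where
$$B=\sum_k(2+G_k^2)-\frac2\mu\sum_{0\le j<k<m}\langle\Psi_Q(w_{j+1})-\Psi_Q(w_j),Z_k\rangle.$$
The $j$th increment of $\Psi_Q$ is $\mathcal F_j$-measurable and has norm at most $K\mu G_j$. Hence
$$|B|\le KA^2,\qquad|\mathsf E_{-1}B|\le K\,\mathsf E_{-1}\sum_kH_k.\tag{11}$$

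*Step 3: the barrier.* Let $\varphi(x)=(2-x)_+^n$ for $x\ge0$, where $n\ge3$ will be chosen later. Constants written $K_n$ may depend on $n$, but not on $m$, $s$, $\mu$, or $Q$.

The function $\varphi$ is convex, so $J=\varphi(x_0+y)-\varphi(x_0)-\varphi'(x_0)y$ is nonnegative. It is also nonincreasing, so (10) and stationarity give $\mathsf E\varphi(x_0+y)\le\mathsf E\varphi(x_0)$. Thus
$$\mathsf EJ\le-\mathsf E\varphi'(x_0)y=h^2\Big(\frac2\mu\sum_k\mathsf E\langle\varphi'(x_0)\Psi_Q(w_0),Z_k\rangle-\mathsf E\varphi'(x_0)B\Big).$$

The Lipschitz constant of $p\mapsto\varphi'(\|p\|^2/s^2)\,p$ does not depend on $s$. Therefore $w\mapsto\varphi'(d_Q(w)^2/s^2)\Psi_Q(w)$ is $K_n$-Lipschitz on $S$. Apply Lemma 1 to the first term above. Apply (11) to the second, recalling that $x_0$ is $\mathcal F_{-1}$-measurable. This yields
$$\mathsf EJ\le mh^2\big(K_0\,\mathsf E|\varphi'(x_0)|+K_n\epsilon_m\big),\tag{12}$$
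where $K_0$ does not depend on $n$.

We now bound $\mathsf EJ$ from below. On $\{x_0\le2,\ A\le h^{-1/4}\}$ we have $|y|\le KhA$. Since $\varphi''$ is Lipschitz, Taylor's formula gives, on this event,
$$J\ge2h^2\varphi''(x_0)(v^tT(w_0))^2-K_nh^3A^3.$$
Elsewhere we use $J\ge0$. As $\varphi''(x_0)=0$ for $x_0>2$, it follows that
$$\mathsf EJ\ge2h^2\,\mathsf E\varphi''(x_0)(v^tT(w_0))^2-K_nh^2\big(h^{1/4}+\mathsf EA^21_{\{A>h^{-1/4}\}}\big).\tag{13}$$

The map $\Gamma$ is $K$-Lipschitz on $S$, and $\mathsf E\|w_0-w^*\|\le K\sqrt\mu$ by Proposition 2. Conditioning on $\mathcal F_{-1}$ and using Assumption 2, we therefore obtain
$$\mathsf E\varphi''(x_0)(v^tT(w_0))^2\ge m\big(\gamma\,\mathsf Ex_0\varphi''(x_0)-K_n(\epsilon_m+\sqrt\mu)\big).$$
Together with (12) and (13), this gives
$$\mathsf E\big[2\gamma x_0\varphi''(x_0)-K_0|\varphi'(x_0)|\big]\le K_n\big(\epsilon_m+\sqrt\mu+h^{1/4}+\mathsf EA^21_{\{A>h^{-1/4}\}}\big).\tag{14}$$

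*Step 4: choice of the parameters.* The integrand on the left of (14) is
$$n(2-x_0)_+^{n-2}\big(2\gamma(n-1)x_0-K_0(2-x_0)\big).$$
Choose $n$ such that $2\gamma(n-1)b^2\ge2K_0+1$. The integrand is then nonnegative for $x_0>b^2$, at least $1$ for $b^2<x_0\le1$, and at least $-n2^{n-1}K_0$ for $x_0\le b^2$.

Choosing first $m$ and then $\Lambda$ large makes the right side of (14) at most $\beta$. This proves (9) with $c=(1+n2^{n-1}K_0)^{-1}$. □

One application of Lemma 2 locates the filter only to within a fraction of the longest axis of the cap. Applying it at every intermediate scale would cost a power of the ratio between the axes, which may be unbounded as $\mu\to0$. We avoid this loss by applying it once per axis, to a growing sequence of boxes.

*Proof of Proposition 3.* By John's theorem [11], applied in the affine hull of $C_\mu$, there are a point $z$ and a centered ellipsoid $\mathcal E$ such that
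$$z+\mathcal E\subset C_\mu\subset z+N\mathcal E.$$
Let $\ell_1\ge\dots\ge\ell_N\ge0$ be the semi-axes of $\mathcal E$. We use orthonormal coordinates along these axes, with origin $u'=(1-\varepsilon)u+\varepsilon z$, and denote the coordinates of $w_0$ by $\xi_1,\dots,\xi_N$. With $\omega=\varepsilon N^{-3/2}$, define for $0\le j\le N$
$$Q_j=\{x:|x_i|\le j\omega\ell_i\text{ for all }i\},\qquad\mathcal A_j=\{|\xi_i|\le j\omega\ell_i\text{ for all }i\le j\}.$$
Then
$$Q_j\subset u'+\varepsilon\mathcal E\subset(1-\varepsilon)u+\varepsilon C_\mu\subset C_\mu.\tag{15}$$

We have $\mathsf P\mathcal A_0=1$, and we set $c_0=1$. Suppose that $\mathsf P\mathcal A_{j-1}\ge c_{j-1}$. By Proposition 2, there is a constant $\tau\ge1$, determined by $c_{j-1}$, such that $\mathsf P(\Delta(w_0)>\tau\mu)\le c_{j-1}/2$. If $\Delta(w_0)\le\tau\mu$, then (3) gives
$$w_0-u'\in(\tau+1)(C_\mu-C_\mu)\subset2N(\tau+1)\mathcal E,$$
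and hence $|\xi_i|\le2N(\tau+1)\ell_j$ for all $i\ge j$. On $\mathcal A_{j-1}$, the coordinates with $i<j$ contribute nothing to the distance to $Q_{j-1}$. With $L_j=2N^{3/2}(\tau+1)$, we conclude that
$$\mathsf P\big(d_{Q_{j-1}}(w_0)\le L_j\ell_j\big)\ge c_{j-1}/2.\tag{16}$$

Let $c$ be given by Lemma 2 for $b=\omega/L_j$. Put $c_j=c\,c_{j-1}/4$, and let $\Lambda_j$ be given by the lemma for $\beta=c_j$. For $\mu\le1/\Lambda_j$, there are two cases.

If $L_j\ell_j<\Lambda_j\mu$, then (15) and (16) already give (8), and we stop.

Otherwise, (9) applies with $s=L_j\ell_j$ and gives $\mathsf P(d_{Q_{j-1}}(w_0)\le\omega\ell_j)\ge c_j$. On this event,
$$(\forall i\le j)\quad|\xi_i|\le(j-1)\omega\ell_i+\omega\ell_j\le j\omega\ell_i.$$
Hence $\mathsf P\mathcal A_j\ge c_j$, and the induction continues.

If we never stop, then $\mathsf P(w_0\in Q_N)\ge c_N$. The numbers $c_j$ and $\Lambda_j$ are defined recursively without reference to $\mu$, $u$, or the $\ell_i$. Thus (8) holds in all cases, with the constants $c_N$ and $\max_j\Lambda_j$. □

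We can now match the two bounds in every direction.

**Proposition 4.** Suppose that Assumption 2 holds. For all sufficiently small $\mu$, the following statements hold simultaneously for all $a\in\mathbb R^N$.

(i) With constants independent of the shape of $S$,
$$c\big(W_\mu(a)-\Lambda\mu\|a\|\big)\le\min_{b\in\mathbb R}\mathsf E|a^tw_0-b|\le\mathsf E|a^t(w_0-w^*)|\le KW_\mu(a).\tag{17}$$

(ii) Under Assumption 4, the term $\Lambda\mu\|a\|$ can be deleted from (17).

(iii) Under Assumptions 3 and 4,
$$c\,W_\mu(a)^2\le\mathrm{var}(a^tw_0)\le\mathsf E|a^t(w_0-w^*)|^2\le K\,W_\mu(a)^2.\tag{18}$$

In (ii) and (iii), $c$ and the threshold on $\mu$ may depend on $S$.

*Proof.* By (3), $|a^t(w_0-w^*)|\le W_\mu(a)\max\{1,\Delta(w_0)/\mu\}$. The upper bounds therefore follow from Proposition 2.

(i) Apply (8) with $\varepsilon=1/4$, first at a maximizer and then at a minimizer of $a^tu$ over $C_\mu$. This gives numbers $b_+$ and $b_-$ such that
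$$\mathsf P(a^tw_0\ge b_+)\ge c,\qquad\mathsf P(a^tw_0\le b_-)\ge c,\qquad b_+-b_-=\tfrac12W_\mu(a)-2\Lambda\mu\|a\|.$$
Hence $\mathsf E|a^tw_0-b|\ge c(b_+-b)_++c(b-b_-)_+\ge c(b_+-b_-)$.

(ii) Let $\mathcal V$ be the direction space of the affine hull of $S$. We may assume that $a\in\mathcal V$ and $\|a\|=1$. Fix a ball of this affine hull, with center $z$ and radius $4\varrho$, which is contained in $S$. One of the two vectors $q=z-w^*\pm2\varrho a$ satisfies $|a^tq|\ge2\varrho$.

By Assumption 4 and compactness, $\mathsf P(\|\nabla\Theta_0(w^*)+q\|<\varrho/2)\ge2c'$ for some $c'>0$ independent of $a$. Put $y=-P_{\mathcal V}\nabla\Theta_0(w_0)$. Since $w_0\to w^*$ in probability as $\mu\to0$, the event
$$\|y-q\|\le\varrho,\qquad\|w_0-w^*\|\le\varrho$$
has probability at least $c'$ for small $\mu$. On this event $w_0+y\in S$, so $w_1=w_0+\mu y$ and $|a^t(w_1-w_0)|\ge\varrho\mu$. By stationarity, $2\mathsf E|a^tw_0-b|\ge c'\varrho\mu$ for every $b$. This absorbs the term $\Lambda\mu$ in (17).

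(iii) The lower bound follows from (ii) and the Cauchy–Schwarz inequality. □

Inequality (18) says that the covariance matrix of the filter lies between two constant multiples of the matrix of the John ellipsoid of $C_\mu$. Since the lower bound concerns the variance, subtracting a bias cannot improve it.

The term $\Lambda\mu$ cannot be removed from (8) or (17) without an additional assumption. Take $N=1$, $S=[0,1]$, and $Y_k=-2X_k+V_k$, where all the $X_k$ and $V_k$ are independent random signs. Then $\Gamma=1$ and $C_\mu\supset[0,\mu/3]$, but $w_k\equiv0$.

## ATTAINABLE RATES

From now on $S$ is fixed. The symbol $\asymp$ denotes equality up to positive constant factors as $\mu\to0$, and constants may depend on $S$. The next proposition shows when, and by how much, the bound $\mathrm{MSD}(\mu)=O(\mu)$ can be improved.

**Proposition 5.** Suppose that Assumption 2 holds.

(i) $\mathrm{MSD}(\mu)=o(\mu)$ if and only if
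$$\lim_{w\to w^*,\ w\in S\setminus\{w^*\}}\frac{g^t(w-w^*)}{\|w-w^*\|^2}=+\infty.\tag{19}$$
If $S$ contains the unconstrained optimum, then $\mathsf E|a^t(w_0-w^*)|^2\asymp\mu$ for every $a$ along which $S$ has positive width.

(ii) Under Assumption 4, $\mathsf E\Delta(w_0)\asymp\mu$.

(iii) Under Assumptions 3 and 4, $\mathrm{MSD}(\mu)\asymp f(\mu)^2$ for some concave nondecreasing function $f$ on $[0,1]$ with $t\le f(t)\le\sqrt t$. Conversely, every such $f$ occurs for some $S\subset\mathbb R^2$ in the model (4) with white input.

*Proof.* Let $d(t)$ be the diameter of $C_t$.

(i) By (17), $\mathrm{MSD}(\mu)^{1/2}\ge c(d(\mu)-\Lambda\mu)$. By (2) and (3), for every $\tau\ge1$,
$$\|w_0-w^*\|^2\le\tau^2d(\mu)^2+\frac2{\lambda_1}\Delta(w_0)1_{\{\Delta(w_0)>\tau\mu\}}.$$
In view of the uniform integrability in Proposition 2, $\mathrm{MSD}(\mu)=o(\mu)$ is thus equivalent to $d(\mu)=o(\sqrt\mu)$.

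If (19) holds, then for every $M$ we have $\Delta(w)\ge M\|w-w^*\|^2$ near $w^*$ in $S$. Hence $d(\mu)\le2\sqrt{\mu/M}$ for small $\mu$. If (19) fails, there are points $u_n\to w^*$ in $S$ with $0<\Delta(u_n)\le M\|u_n-w^*\|^2$ for some $M$. Then $d(\mu_n)\ge\sqrt{\mu_n/M}$ for $\mu_n=\Delta(u_n)$.

If $S$ contains the unconstrained optimum, then $g=0$ and $C_\mu\supset w^*+c\sqrt\mu\,(S-w^*)$. The last claim follows from (17) and Proposition 2.

(ii) For small $\mu$, some point of $S$ satisfies $\Delta=\mu$, so $\mu\le W_\mu(g)+\lambda_Nd(\mu)^2/2$. By (2) and Proposition 4(ii), $\mathsf E\Delta(w_0)\ge c(W_\mu(g)+d(\mu)^2)$. The upper bound is in Proposition 2.

(iii) By (18), $\mathrm{MSD}(\mu)\asymp d(\mu)^2$. The function $d$ is nondecreasing, and $d(t)/t$ is nonincreasing by (3). Thus $\bar d(t)=\inf_{s>0}(1+t/s)d(s)$ is concave and nondecreasing, and $d\le\bar d\le2d$. Since $ct\le\bar d(t)\le K\sqrt t$ on $[0,1]$, we can take $f(t)=\min\{\bar d(t)/c,\sqrt t\}$.

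Conversely, take $R=I$, $u^*=[0,-1]^t$, and
$$S=\{(x,y):0\le y\le1,\ |x|\le f(y)\}.$$
Then $w^*=0$, and $\Delta=y+(x^2+y^2)/2$ lies between $y$ and $2y$ on $S$. Hence $d(\mu)\asymp f(\mu)$. □

The quantity $2\mathsf E\Delta(w_0)$ is the excess mean-square error of the adapted filter on an independent copy of the data. Under Assumptions 1–4, a constraint can therefore lower the deviation of the coefficients from order $\mu$ to order $\mu^2$, and no further, while this excess error always has order $\mu$.

## THE CASE OF $\ell^p$ CONSTRAINTS

Constraints on an $\ell^p$ norm with $p<2$ are natural for sparse filters. In the next result, the total deviation has order $\mu$, as it would for a hypersphere. The effect of the constraint appears only in the directional bounds, where three different scales coexist.

**Proposition 6.** Suppose that Assumptions 1–4 hold. Let $1<p<2$ and $S=\{w:\sum_i|w_i|^p\le1\}$. Suppose that the unconstrained optimum is not in $S$ and that $w^*$ has at least two nonzero taps. Then
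$$\mathsf E|w_{0,i}-w_i^*|^2\asymp\begin{cases}\mu&\text{if }w_i^*\ne0,\\ \mu^{2/p}&\text{if }w_i^*=0,\end{cases}\qquad\text{and}\qquad\mathsf E|g^t(w_0-w^*)|^2\asymp\mu^2.$$

*Proof.* By (18), it suffices to estimate the widths of $C_\mu$. Let $\Phi(w)=\sum_i|w_i|^p$. Then $\Phi(w^*)=1$ and $g=-\nu\nabla\Phi(w^*)$ for some $\nu>0$. For $w=w^*+e\in C_\mu$, we have $\|e\|^2\le2\mu/\lambda_1$ and
$$\mu\ge g^te\ge\nu\big(\Phi(w)-\Phi(w^*)-\nabla\Phi(w^*)^te\big)\ge\nu\sum_{i:\,w_i^*=0}|e_i|^p.$$
This gives the three upper estimates.

For the lower estimates, consider $w=(1-t)w^*+v$ for small $t$, with $v$ chosen as follows.

- If $w_i^*=0$, let $v$ be $t^{1/p}$ times the $i$th basis vector. Then $\Phi(w)=(1-t)^p+t\le1$.
- If $w_i^*\ne0$, let $v=\sqrt t\,v'$, where $v'$ is supported on the nonzero taps, is orthogonal to $g$, and has $v_i'\ne0$. Such a vector exists because there are at least two nonzero taps. Taylor's formula gives $\Phi(w)\le(1-t)^p+Kt\|v'\|^2$, which is at most $1$ if $v'$ is fixed and small enough.

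In both cases $g^tv=0$, so $g^t(w-w^*)=\nu pt$ and $\Delta(w)\le Kt$. Taking $t=\mu/K$ gives points of $C_\mu$ which attain the three orders. □

For white input in (4), the zero taps of $w^*$ are those of $u^*$. An active $\ell^p$ constraint then gains exactly a factor of order $\mu^{2/p-1}$ on these taps, and only a bounded factor on the others.

Our proof of (8) gives a constant which deteriorates rapidly with the filter length $N$, and we do not know its optimal dependence on $N$. The proof also relies on stationarity, so the corresponding question for vanishing step-sizes remains open.
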